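# Shielding Unmodeled Dynamics from Disturbances by Partial-State DADS Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-state Deadzone-Adapted Disturbance Suppression (DADS) controllers bound the unmeasured state independently of the disturbance, but only in the limit $t\to+\infty$. We ask whether such a bound can hold at all times, and show that a smooth, time-invariant, globally defined controller can achieve it. Up to an assignable residual constant, the gain to the unmeasured state is exactly zero from every disturbance and parameter that does not enter its dynamics directly. For bounded disturbances, practical regulation and boundedness of the adaptive gains are retained.

We prove this for input-to-state stable unmeasured dynamics and two classes of plants. The first consists of strict-feedback plants with positive input coefficients whose first state drives the unmeasured dynamics. The second consists of smoothly stabilizable matched plants with a globally rectifiable input vector field. In the first class, local stability of the zero dynamics suffices, provided that their initial state and direct input lie in the stable range. For stabilizable, minimum-phase, single-input linear plants with a matched disturbance, an output can be shielded if and only if its relative degree exceeds that of the measurement. We also give explicit a priori estimates for a reaction-diffusion equation.

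## 1. Introduction

A partial-state adaptive controller has to cope with a loop that it cannot observe. The disturbance moves the measured state $y$, which excites the unmeasured state $w$, which acts back on $y$. Karafyllis and Krstic [6] showed that the DADS scheme of [5] handles this loop without a known bound on the disturbance or on the coupling. Their result has been extended to further partial differential equations (PDEs) and unknown input coefficients [7], and to strict-feedback systems [8]. High-gain adaptation with a deadzone is also the basis of $\lambda$-tracking [2].

Theorem 1 of [6] contains two bounds on $w$. The asymptotic one involves neither the matched disturbance $d$ nor the unknown parameter $\theta$. The one that holds at all times grows with both, as do its counterparts in [7, 8]. This suggests a question.

*Can the unmeasured state be bounded at all times independently of $d$ and $\theta$?*

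We call such a bound *shielding*. A measured state on which the disturbance acts directly cannot be shielded, since a continuous controller cannot answer an arbitrarily sharp pulse. However, $w$ feels $y$ only through a differential equation, so it is enough to make large excursions of $y$ brief. We do this by multiplying the DADS update law by the square of the adaptive gain. The weighted time spent outside the deadzone is then bounded in advance, whatever the disturbance does.

This yields shielding for strict-feedback systems whose unmeasured part is input-to-state stable (Theorem 1) or only locally stable (Theorem 2). It also yields shielding under the hypotheses of Theorem 2 of [6], if the input vector field is globally rectifiable (Theorem 3). Theorem 4 determines all outputs that can be shielded in a stabilizable, minimum-phase, single-input linear plant with a matched disturbance. Proposition 1 shows that the update law of [6] cannot shield, and that rectifiability cannot simply be omitted.

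Two other lines of work are close. Almost disturbance decoupling [10, 18] makes the disturbance gain arbitrarily small, but not zero. Funnel and prescribed performance control [1, 3, 17] do give disturbance-independent bounds, by means of time-varying laws that are singular at the boundary of a funnel. Here, as in [5–8], controllers must be time-invariant and defined at every state.

Our design borrows several ideas. The adaptive gain is a barrier on the integrated error. It can also be read as the prescribed-time gain of [13] with a clock that stops inside the deadzone. The derivative-free recursion follows [1]. The proof of Theorem 3 uses an integral sliding variable [16] and the input rescaling of [14], and the proof of Theorem 4 uses a filtered transformation [11].

Section 2 states the finite-dimensional results, and Section 3 treats the PDE of [6]. Section 4 proves the results of Section 2, and Section 5 records their limitations.

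**Notation and Basic Notions.**

* We write $\mathbb R_+=[0,+\infty)$ and $s^+=\max(s,0)$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition. The classes $K_\infty$ and $KL$ and input-to-state stability (ISS) are as in [15].

* $L^\infty$ and $L^\infty_{loc}$ denote the measurable functions on $\mathbb R_+$ that are essentially bounded and locally essentially bounded, respectively.

* A *controller* with measurement $Y$ is a finite-dimensional system
$$\dot z=G(Y,z),\qquad u=\kappa(Y,z),\tag{1.1}$$
where $G,\kappa$ are locally Lipschitz and defined for all $(Y,z)$.

* A *weight of width* $\eta>0$ is a locally Lipschitz, non-decreasing function $\sigma:\mathbb R_+\to\mathbb R_+$ with zero set $[0,\eta]$. Every non-decreasing function is dominated on $[2\eta,+\infty)$ by a smooth weight of width $\eta$. Hence, if $\chi$ is non-decreasing, $\chi(0+)=0$ and $\varepsilon_1>0$, there are smooth weights of arbitrarily small width with
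$$\chi(s)\le\varepsilon_1(1+\sigma(s))\quad\text{for all }s\ge0.\tag{1.2}$$

Consider a closed-loop system with state $X$ and inputs $d,\delta$. An output $\mathcal Y$ is *shielded from $d$ with residual $\varepsilon$* if there are $\beta\in KL$ and $\gamma\in K_\infty$ such that every solution with $d\in L^\infty_{loc}$ and $\delta\in L^\infty$ exists on $\mathbb R_+$ and satisfies
$$|\mathcal Y(t)|\le\beta(|X(0)|,t)+\gamma(\|\delta\|_\infty)+\varepsilon\quad\text{for all }t\ge0.$$
This is practical input-to-output stability (p-IOS) in which the gain function of $d$ is identically zero.

## 2. Main Results

We begin with strict-feedback systems, because the other cases will be reduced to them:
$$\dot y_i=f_i(y_1,\dots,y_i,w,d)+g_i(y_1,\dots,y_i,w,d)\,y_{i+1},\qquad i=1,\dots,n,\tag{2.1}$$
$$\dot w=h(y_1,w,\delta).\tag{2.2}$$
Here $y_{n+1}=u\in\mathbb R$ is the control, $y\in\mathbb R^n$ is measured, and $w\in\mathbb R^l$ is not. The maps $f_i,g_i,h$ are smooth, with $g_i>0$ and $h(0,0,0)=0$. The vector $d$ collects all disturbances and unknown parameters in (2.1), and $\delta$ collects those in (2.2).

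A weight $\sigma$ is *admissible* if for every $R>0$ there is $M>0$ such that, for all $i$,
$$e^2+|f_i|+g_i^2\le M(1+\sigma(|e|))\tag{2.3}$$
whenever $e\in\mathbb R$ and each of $|y_i-e|,|y_1|,\dots,|y_{i-1}|,|w|,|d|$ is at most $R$.

This places no restriction on the plant. Let $\mu(s)$ be the maximum of $|f_i|+g_i^2$ over all $i$ and all arguments $y_j,w,d$ of norm at most $2s$. A weight is admissible if it exceeds $s^2+\mu(s)$ for large $s$. Thus every weight is dominated by a smooth admissible one.

The controller is
$$e_1=y_1,\qquad e_{i+1}=y_{i+1}+\rho_i^2e_i\quad(i<n),\qquad u=-\rho_n^2e_n,\tag{2.4}$$
$$\dot z_i=\exp(-z_i)\,\rho_i^2\,\sigma(|e_i|),\qquad \rho_i=1+\exp(z_i),\qquad z\in\mathbb R^n.\tag{2.5}$$
It is smooth when $\sigma$ is smooth. Without the factor $\rho_i^2$, (2.5) has the form of the update law of [6]. With this factor we have $\dot\rho_i=\rho_i^2\sigma(|e_i|)$, and therefore
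$$\int_0^t\sigma(|e_i(s)|)\,ds=\frac1{\rho_i(0)}-\frac1{\rho_i(t)}<1\tag{2.6}$$
as long as the solution exists. We refer to (2.6) as the *budget*. Exhausting it would make $\rho_i$ infinite, and part of the following theorem is that this never happens in finite time.

**Theorem 1:** *Suppose that (2.2) is ISS with inputs $(y_1,\delta)$. Then there are $\beta\in KL$, $\gamma\in K_\infty$ and, for each $\varepsilon>0$, a weight $\sigma_0$, all independent of $f_i,g_i$, with the following property. For every admissible $\sigma\ge\sigma_0$, every initial state $(y_0,w_0,z_0)$ and all $d\in L^\infty_{loc}$, $\delta\in L^\infty$, the solution of (2.1), (2.2), (2.4), (2.5) exists on $\mathbb R_+$ and*
$$|w(t)|\le\beta(|w_0|,t)+\gamma(\|\delta\|_\infty)+\varepsilon\quad\text{for all }t\ge0.\tag{2.7}$$
*If $d\in L^\infty$, then also*
$$\limsup_{t\to+\infty}|y_1(t)|\le\varepsilon,\tag{2.8}$$
$$|y(t)|+|z(t)|+|u(t)|\le\Xi\big(|(y_0,w_0,z_0)|+\|d\|_\infty+\|\delta\|_\infty\big),\tag{2.9}$$
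$$|y_1(t)|\le\omega\big(|y_1(0)|+|w_0|,t\big)+\zeta\big(\|d\|_\infty+\|\delta\|_\infty\big),\tag{2.10}$$
*where $\omega\in KL$ and the continuous, non-decreasing functions $\Xi,\zeta$ do not depend on the solution.*

Estimates (2.8)–(2.10) are the usual DADS guarantees: zero practical asymptotic gain, absence of drift, and p-IOS. Estimate (2.7) is the new one. It contains none of $d$, $y_0$, $z_0$, and it holds even for unbounded disturbances.

No condition like (2.5) in [6] or (2.7), (2.8) in [8] is needed to relate the growth of the coupling in $w$ to the dissipation of (2.2). For example, given $h$ and $\varepsilon$, one weight $\sigma\ge\sigma_0$ that eventually exceeds $\exp(s)$ serves all polynomial $f_i,g_i$.

Since (2.7) keeps $w$ from being driven far away, global stability of (2.2) can be dispensed with.

**Theorem 2:** *Let $r>0$, $m\ge0$, $\beta\in KL$ and $\gamma\in K_\infty$ satisfy $\gamma(m)<r$. Suppose that the solutions of $\dot{\bar w}=h(0,\bar w,\delta)$ with $|\bar w(0)|\le r$ and $\|\delta\|_\infty\le m$ satisfy*
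$$|\bar w(t)|\le\beta(|\bar w(0)|,t)+\gamma(\|\delta\|_\infty)\quad\text{for all }t\ge0.\tag{2.11}$$
*Then for each $\varepsilon>0$ there is a weight $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$ be admissible, $|w_0|\le r$ and $\|\delta\|_\infty\le m$. For all $y_0,z_0$ and $d\in L^\infty_{loc}$, the closed-loop solution exists on $\mathbb R_+$ and satisfies (2.7) with the same $\beta,\gamma$ as in (2.11). If $d\in L^\infty$, then (2.8) and (2.9) hold.*

Theorem 2 applies to $\dot w=-w+w^3+y_1$ with any $r<1$, although this system is not even forward complete.

We next turn to the matched systems of [6]:
$$\dot y=f(y)+g(y)\big(u+\varphi'(y,w)\theta+A'(y,w)d\big),\qquad \dot w=h(y,w,\delta).\tag{2.12}$$
Here $y\in\mathbb R^n$, $u\in\mathbb R$, all maps are smooth, $f(0)=0$ and $h(0,0,0)=0$. The first two assumptions below are those of Theorem 2 of [6].

**(B1)** *The $w$-subsystem is ISS with inputs $(y,\delta)$.*

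**(B2)** *For some smooth $k$ with $k(0)=0$, the origin is globally asymptotically stable for the vector field $F=f+gk$.*

**(B3)** *There is a smooth $s:\mathbb R^n\to\mathbb R$ with $s(0)=0$ and $\nabla s\,g>0$ such that the vector field $\bar g=g/(\nabla s\,g)$ is complete.*

Assumption (B3) is what we mean by global rectifiability. The zero dynamics associated with $s$ need not be stable. Let $\phi_\tau$ be the flow of $\bar g$, and let $\Pi(y)=\phi_{-s(y)}(y)$ be the projection onto $\{s=0\}$ along this flow. If $g$ is a positive function times a constant non-zero vector, then (B3) holds with $\Pi$ the orthogonal projection along that vector.

**Theorem 3:** *Suppose that (B1)–(B3) hold. Then there are $\beta\in KL$, $\gamma\in K_\infty$ and, for each $\varepsilon>0$, a smooth controller with measurement $y$ and state $(\nu,z)\in\mathbb R^2$, with the following property. Every closed-loop solution with $\theta,d\in L^\infty_{loc}$ and $\delta\in L^\infty$ exists on $\mathbb R_+$ and satisfies*
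$$|\Pi(y(t))|+|w(t)|\le\beta(|(y_0,w_0,\nu_0)|,t)+\gamma(\|\delta\|_\infty)+\varepsilon.\tag{2.13}$$
*If $m=\|\theta\|_\infty+\|d\|_\infty+\|\delta\|_\infty$ is finite, then $\limsup_{t\to+\infty}|y(t)|\le\varepsilon$ and*
$$|y(t)|\le\omega(|(y_0,w_0,\nu_0)|,t)+\zeta(m),\qquad |\nu(t)|+|z(t)|+|u(t)|\le\Xi\big(|(y_0,w_0,\nu_0,z_0)|+m\big),$$
*for some functions $\omega,\zeta,\Xi$ of the same classes as in Theorem 1.*

Thus everything is shielded except the one direction in which the disturbance pushes.

For linear plants we can say exactly which outputs can be shielded, with an arbitrary measurement. Consider
$$\dot x=Ax+B(u+d),\qquad Y=Cx,\qquad x\in\mathbb R^N,\quad u,d\in\mathbb R.\tag{2.14}$$
We call (2.14) *minimum-phase* if $\begin{pmatrix}A-\lambda I&B\\C&0\end{pmatrix}$ has rank $N+1$ whenever $\operatorname{Re}\lambda\ge0$. The transfer function is then non-zero, so there is a least integer $r\ge1$ with $CA^{r-1}B\ne0$.

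**Theorem 4:** *Let (2.14) be minimum-phase with $(A,B)$ stabilizable. For a matrix $H$, the following are equivalent.*

*(i) $HA^jB=0$ for $j=0,\dots,r-1$.*

*(ii) For every $\varepsilon>0$, some smooth controller with measurement $Y$ shields $Hx$ from $d$ with residual $\varepsilon$ and keeps every solution bounded when $d\in L^\infty$.*

*(iii) For some controller with measurement $Y$ and some initial state, $|Hx(t)|$ is bounded, as long as the solution exists, by a constant independent of $d\in L^\infty$.*

In words, an output can be shielded exactly when the disturbance reaches a sensor through fewer integrations than it needs to reach that output.

The next result shows that the finite escape built into (2.5) is necessary, and that (B1), (B2) alone do not suffice.

**Proposition 1:** *(a) Let $\dot y=u+d$ be controlled by (1.1) with $Y=y$. Suppose that $\dot z=G(y,z)$ has no finite escape under continuous inputs $y$. Let $y_0=w_0=0$ and let $z_0$ be arbitrary. If $\dot w=-w+y$, then $w(1)$ is unbounded over $d\in L^\infty$. If $\dot w=-w+w^3+y$, then some $d\in L^\infty$ causes finite escape.*

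*(b) Let $b$ be smooth, zero on $(-\infty,1]$ and positive on $(1,+\infty)$. The system*
$$\dot y_1=-y_1+b(y_2)(u+d),\qquad \dot y_2=-y_2,\qquad \dot w=-w+y_1\tag{2.15}$$
*satisfies (B1) and (B2). No controller shields $w$ from $d$ with any residual, even if it measures the whole state.*

Part (a) covers every locally Lipschitz static feedback, and every such feedback combined with the update law $\dot z=\Gamma\exp(-z)(V(y)-\varepsilon)^+$ of [5–7].

The positive results rest on the following lemma about one scalar loop.

**Lemma 1:** *Let $\sigma$ be a weight of width $\eta$ and let $T\in(0,+\infty]$. Let $e$ and $\rho\ge1$ be locally absolutely continuous on $[0,T)$ and satisfy, almost everywhere,*
$$\dot e=-g(t)\rho^2e+p(t),\qquad\dot\rho=\rho^2\sigma(|e|),\qquad g(t)\ge0,\qquad|p(t)|\le D+q(t),$$
*where $D\ge0$, $q\ge0$ and $\int_0^Tq\le Q<+\infty$. Then:*

*(a) $|e(t)|\le E:=\max(|e(0)|,2\eta)+Q+D/\sigma(2\eta)$ on $[0,T)$.*

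*(b) If $g\ge c>0$, then on $[0,T)$*
$$\rho(t)\le\max\Big(\rho(0),\sqrt{\tfrac{2D}{c\eta}}\Big)+\frac{2\sigma(E)(E+Q)}{c\eta}.$$

*(c) If $T=+\infty$, then $\limsup_{t\to+\infty}|e(t)|\le\eta$.*

## 3. A reaction-diffusion PDE can be shielded

The budget does not depend on the dimension of $w$. We illustrate this on the system of Section 3 of [6]:
$$w_t=pw_{xx}+\theta_1K(x,y),\qquad w(t,0)=w(t,1)=0,\qquad\dot y=u+\theta_2L(w)+d,\tag{3.1}$$
where $x\in[0,1]$. The constant $p>0$, the signals $\theta_1,\theta_2,d$ and the maps $K,L$ are unknown. It is known only that $|K(x,y)|\le|y|$ and $|L(w)|\le\|w\|$, where $\|\cdot\|$ is the norm of $L^2(0,1)$.

The feedback of [6] has degree seven in $y$ and in the adaptive gain. For arbitrary $\eta,\Gamma>0$ we use instead
$$u=-\rho^2y,\qquad\dot z=\Gamma\exp(-z)\,\rho^2\,(|y|-\eta)^+,\qquad\rho=1+\exp(z).\tag{3.2}$$

As in [6], we give a priori estimates and do not address existence of solutions. By a solution on $[0,T)$ we mean one with $y,z$ locally absolutely continuous and
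$$w\in C^0([0,T);L^2)\cap C^1((0,T);L^2)\cap C^0((0,T);H^2\cap H_0^1).$$
We write $w[t]$ for the profile at time $t$.

**Theorem 5:** *Let $\theta_1\in L^\infty$ and $\theta_2,d\in L^\infty_{loc}$. Every solution of (3.1), (3.2) on $[0,T)$ satisfies*
$$\|w[t]\|\le\exp(-p\pi^2t)\,\|w[0]\|+\|\theta_1\|_\infty\Big(\frac{\eta}{p\pi^2}+\frac1\Gamma\Big).\tag{3.3}$$
*Suppose also that $\theta_2,d\in L^\infty$. Let $\bar W$ be the right side of (3.3) at $t=0$, and put $D=\|d\|_\infty+\|\theta_2\|_\infty\bar W$ and $E=\sqrt{y(0)^2+2D/\Gamma}$. Then*
$$|y(t)|\le\eta+E,\qquad\rho(t)\le\max\big(\rho(0),\sqrt{D/\eta}\big)+\Gamma E.\tag{3.4}$$
*If moreover $T=+\infty$, then*
$$\limsup_{t\to+\infty}|y(t)|\le\eta,\qquad\limsup_{t\to+\infty}\|w[t]\|\le\frac{\eta}{p\pi^2}\limsup_{t\to+\infty}|\theta_1(t)|.\tag{3.5}$$

With $\eta=\sqrt{2\varepsilon}$, (3.5) reproduces the asymptotic estimates of Theorem 3 of [6]. The transient estimate (3.3), unlike the one there, contains none of $d$, $\theta_2$, $y(0)$.

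By (3.4), the feedback gain $\rho^2$ is $O(D)$ for large $D$. This order cannot be lowered. Indeed, when $\theta_2=0$ and $d\equiv D$, a convergent gain must have limit at least $D/\eta$ in order to give $\limsup|y|\le\eta$.

**Proof of Theorem 5:** Put $v=(|y|-\eta)^+$. Since $\dot\rho=\Gamma\rho^2v$, we have $\int_0^Tv\le1/\Gamma$. Integration by parts and Wirtinger's inequality give
$$\tfrac12\tfrac{d}{dt}\|w\|^2\le-p\pi^2\|w\|^2+|\theta_1||y|\,\|w\|.$$
Since $|y|\le\eta+v$, it follows that
$$\|w[t]\|\le\exp(-p\pi^2t)\|w[0]\|+\int_0^t\exp(-p\pi^2(t-s))\,|\theta_1(s)|\,(\eta+v(s))\,ds.\tag{3.6}$$
This proves (3.3).

Now $|\theta_2L(w)+d|\le D$. Hence $\dot v\le-\rho^2(v+\eta)+D$ almost everywhere on $\{v>0\}$, while $\dot v=0$ almost everywhere on $\{v=0\}$. In particular $\frac{d}{dt}v^2\le2Dv$, and integration gives $v\le E$.

From the first time at which $\rho^2\ge D/\eta$, if there is one, we have $\dot v\le-\rho^2v$. Then $\rho+\Gamma v$ is non-increasing, which proves (3.4).

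The first estimate in (3.5) is Lemma 1(c). The second follows from (3.6), because $v(t)\to0$. ◁

## 4. Proofs of Main Results

We use three standard facts.

**(F1)** A smooth ISS system $\dot w=h(y,w,\delta)$ admits a $C^1$ function $\Phi$ and $a_1,a_2,\chi\in K_\infty$ such that (see [12])
$$a_1(|w|)\le\Phi(w)\le a_2(|w|),\qquad\nabla\Phi(w)h(y,w,\delta)\le-\Phi(w)+\chi(|y|)+\chi(|\delta|).$$

**(F2)** If the origin is globally asymptotically stable for a smooth vector field $F$, there is a smooth, positive definite, radially unbounded $V$ with $\nabla V\,F<0$ away from the origin [9].

**(F3)** A system with state $x$ and input $e$ is ISS if a smooth, positive definite, radially unbounded function has derivative at most $-U(x)$ whenever $|e|\le\lambda(|x|)$. Here $U$ is continuous and positive definite, and $\lambda\in K_\infty$. Cascades of ISS systems are ISS [15].

**Proof of Lemma 1:** As in (2.6), $\int_0^T\sigma(|e|)\le1$. Let $\lambda>\eta$. On the set where $|e|>\lambda$ we have $\frac{d}{dt}|e|\le D+q$ and $\sigma(|e|)\ge\sigma(\lambda)$. Hence, almost everywhere,
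$$\frac{d}{dt}(|e|-\lambda)^+\le q+\frac{D}{\sigma(\lambda)}\,\sigma(|e|).\tag{4.1}$$
Integrating with $\lambda=2\eta$ gives (a).

Let $T=+\infty$. Since $\sigma(|e|)$ is integrable, there are arbitrarily large times at which $|e|\le\lambda$. The right side of (4.1) is integrable, so integration from these times shows that $(|e(t)|-\lambda)^+\to0$. As $\lambda>\eta$ is arbitrary, (c) follows.

For (b), let $t_1$ be the first time at which $\rho^2\ge2D/(c\eta)$. If there is none, we are done. For almost all $t\ge t_1$ with $|e|>\eta$,
$$\frac{d}{dt}|e|\le-\frac{c\eta}{2}\rho^2+q,\qquad\dot\rho\le\sigma(E)\rho^2.$$
Where $|e|\le\eta$ we have $\dot\rho=0$. With $k=2\sigma(E)/(c\eta)$, the function $\rho+k(|e|-\eta)^+$ therefore has derivative at most $kq$ almost everywhere on $[t_1,T)$. Thus $\rho(t)\le\rho(t_1)+k(E+Q)$, which gives (b). ◁

**Proof of Theorem 1:** Consider a closed-loop solution on its maximal interval $[0,t_{\max})$.

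*Step 1: The estimate of $w$.* Take $\Phi,a_1,a_2,\chi$ from (F1) and put $\varepsilon_1=a_1(\varepsilon)/6$. Let $\sigma_0$ be a weight of width at most $\varepsilon$ that satisfies (1.2). Every weight $\sigma\ge\sigma_0$ satisfies (1.2) as well, and has width $\eta\le\varepsilon$. Hence
$$\dot\Phi\le-\Phi+\chi(\|\delta\|_\infty)+\varepsilon_1+\varepsilon_1\sigma(|y_1|).$$
By (2.6) with $i=1$,
$$\Phi(w(t))\le\exp(-t)\,a_2(|w_0|)+\chi(\|\delta\|_\infty)+2\varepsilon_1.$$
So (2.7) holds on $[0,t_{\max})$ with $\beta(s,t)=a_1^{-1}(3\exp(-t)a_2(s))$ and $\gamma(s)=a_1^{-1}(3\chi(s))$.

*Step 2: Bounds on $w$ and $d$ give bounds on all other signals.* This step uses only the admissibility of $\sigma$. Suppose that $|y_0|+|z_0|\le R$, and that $|w|\le R$ and $|d|\le R$ almost everywhere on $[0,t_{\max})$. The letter $M$ will denote constants that depend only on $R$, $\sigma$ and the plant.

Put $\alpha_0=0$, $\alpha_i=-\rho_i^2e_i$, $e_{n+1}=0$ and $S=\sum_{j=1}^n\sigma(|e_j|)$. By (2.6), $\int_0^{t_{\max}}S\le n$. We have $y_i=e_i+\alpha_{i-1}$ and
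$$\dot e_i=-g_i\rho_i^2e_i+p_i,\qquad p_i=f_i+g_ie_{i+1}-\dot\alpha_{i-1}.$$
We prove by induction on $i$ that
$$|y_i|+|e_i|+\rho_i+|\alpha_i|\le M,\qquad|\dot\alpha_i|\le M(1+S).\tag{4.2}$$

Assume (4.2) for all indices below $i$. Then $y_1,\dots,y_{i-1}$ and $y_i-e_i=\alpha_{i-1}$ are bounded by $M$, so (2.3) gives $|f_i|+g_i^2\le M(1+S)$. Condition (2.3) also implies $e^2\le M(1+\sigma(|e|))$ for all real $e$, so $e_{i+1}^2\le M(1+S)$. Therefore
$$|p_i|\le|f_i|+g_i^2+e_{i+1}^2+|\dot\alpha_{i-1}|\le M(1+S).\tag{4.3}$$
Note that no pointwise bound on $e_{i+1}$ has been used.

Lemma 1(a), with $D=M$ and $q=MS$, now bounds $e_i$ and hence $y_i$. All arguments of $g_i$ thus lie in a compact set determined by $R$, on which $1/M\le g_i\le M$. Lemma 1(b) bounds $\rho_i$, and hence $\alpha_i$. Finally,
$$\dot\alpha_i=-2\rho_i^3\sigma(|e_i|)e_i+g_i\rho_i^4e_i-\rho_i^2p_i$$
is bounded in modulus by $M(1+S)$. This completes the induction.

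Since $u=\alpha_n$ and $z_i(0)\le z_i\le\ln\rho_i$, we obtain $|y|+|z|+|u|\le M$.

*Step 3: Global existence, (2.8) and (2.9).* If $t_{\max}$ were finite, $d$ would be essentially bounded on $[0,t_{\max})$. Steps 1 and 2 would then bound the whole state, which is impossible. Hence $t_{\max}=+\infty$.

For $d\in L^\infty$, Step 2 gives (2.9), since a non-decreasing bound has a continuous, non-decreasing majorant. Lemma 1(c) and (4.3) give (2.8).

*Step 4: Proof of (2.10).* For $i=1$, the constant in (4.3) depends only on the bounds for $w$ and $d$. By Lemma 1(a) there is thus a non-decreasing function $N$ with the following property: if $|w|,|d|\le R$ on $[t_0,+\infty)$, then
$$|y_1(t)|\le|y_1(t_0)|+N(R)\quad\text{for }t\ge t_0.\tag{4.4}$$

Put $r=|y_1(0)|+|w_0|$ and $m=\|d\|_\infty+\|\delta\|_\infty$. Let $T_0(r)$ be the first time at which $\beta(r,\cdot)\le1$. By (2.6), there is $t_0\in[T_0(r),\,T_0(r)+2/\sigma(2\eta)]$ with $|y_1(t_0)|\le2\eta$.

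Apply (2.7) and (4.4), first from time $0$ and then from this $t_0$. We obtain positive, continuous, non-decreasing functions $P,T$ such that
$$|y_1(t)|\le P(r+m)\ \text{ for }t\ge0,\qquad|y_1(t)|\le P(m)\ \text{ for }t\ge T(r).$$
Considering the cases $r\le m+1$ and $r>m+1$ separately, we get
$$|y_1(t)|\le rP(2r)\exp(T(r)-t)+P(2m+1).$$
This is (2.10). ◁

**Proof of Theorem 2:** It suffices to replace Step 1 above, since Steps 2 and 3 then apply unchanged. We may assume that $\varepsilon\le\min(1,r-\gamma(m))$.

Choose $\tau>0$ with $\beta(r,\tau)\le\varepsilon/2$, and put $P=\beta(r,0)+\gamma(m)+1$. Let $L$ be a Lipschitz constant of $h(0,\cdot,\delta)$ on $\{|w|\le P\}$, uniform over $|\delta|\le m$. Define
$$\chi(s)=\max\big\{|h(y_1,w,\delta)-h(0,w,\delta)|:\ |y_1|\le s,\ |w|\le P,\ |\delta|\le m\big\}.$$
Let $\sigma_0$ have width at most $\varepsilon$ and satisfy (1.2) with $\varepsilon_1=\varepsilon\exp(-2L\tau)/(4\tau+2)$.

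All times below are in $[0,t_{\max})$. Suppose that $|w(t_0)|\le r$, and let $\bar w$ solve $\dot{\bar w}=h(0,\bar w,\delta)$ with $\bar w(t_0)=w(t_0)$. Gronwall's inequality and (2.6) give
$$|w(t)-\bar w(t)|\le\varepsilon_1(2\tau+1)\exp(2L\tau)=\varepsilon/2,\qquad t\in[t_0,t_0+2\tau],\tag{4.5}$$
as long as $|w|\le P$. Since $|\bar w|\le P-1$, this last restriction never becomes active.

Taking $t_0=0$ gives (2.7) on $[0,2\tau]$. Moreover, (2.11) and (4.5) show that $|w(j\tau)|\le r$ implies
$$|w(t)|\le\gamma(\|\delta\|_\infty)+\varepsilon\le r\quad\text{for }t\in[(j+1)\tau,(j+2)\tau].$$
Induction on $j\ge0$ gives (2.7) on $[0,t_{\max})$. ◁

**Proof of Theorem 3:** We add one integrator and bring the system to the form (2.1), (2.2) with $n=1$.

*Step 1: Coordinates.* Define
$$\dot\nu=\nabla s(y)F(y),\qquad\xi=s(y)-\nu,\qquad x=\phi_{-\xi}(y).\tag{4.6}$$
Since $s(\phi_\tau(y))=s(y)+\tau$, the map $(y,\nu)\mapsto(x,\xi)$ is a diffeomorphism of $\mathbb R^{n+1}$ that fixes the origin. Its inverse is $y=\phi_\xi(x)$, $\nu=s(x)$. Also $\Pi(y)=\Pi(x)$.

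Put $v=u-k(y)+\varphi'\theta+A'd$, so that $\dot y=F(y)+g(y)v$. Then $\dot\xi=\nabla s(y)g(y)\,v$, and hence $\bar g(y)\dot\xi=g(y)v$. Differentiating $y=\phi_\xi(x)$ gives $\dot y=D\phi_\xi(x)\dot x+\bar g(y)\dot\xi$. The terms containing $v$ cancel, and
$$\dot x=\tilde F(x,\xi):=(D\phi_\xi(x))^{-1}F(\phi_\xi(x)),\qquad\tilde F(x,0)=F(x).$$

*Step 2: Rescaling.* Take $V$ from (F2) and put $U=-\frac12\nabla V\,F$. By continuity and compactness, there is a continuous $\ell:(0,+\infty)\to(0,+\infty)$ such that
$$\nabla V(x)\tilde F(x,\xi)\le-U(x)\quad\text{whenever }x\ne0\text{ and }|\xi|\le\ell(|x|).$$
Choose $\lambda\in K_\infty$ with $\lambda\le\ell$ on $(0,1]$. Choose a smooth $\psi:\mathbb R^n\to(0,1]$ with $\psi(x)\lambda(|x|)\le\ell(|x|)$ for $|x|\ge1$. Put $e=\xi/\psi(x)$.

For $x\neq0$, the inequality $|e|\le\lambda(|x|)$ implies $|\xi|\le\ell(|x|)$. By (F3), the system $\dot x=\tilde F(x,\psi(x)e)$ is ISS with input $e$. Moreover, $y$ is a continuous function of $(x,e)$ that vanishes at the origin, so $|y|\le a(|x|+|e|)$ for some $a\in K_\infty$. By (B1) and (F3), the system with state $W=(x,w)$ is ISS with inputs $(e,\delta)$.

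*Step 3: Application of Theorem 1.* We have
$$\dot e=\frac{\nabla s(y)g(y)}{\psi(x)}\big(u-k(y)+\varphi'\theta+A'd\big)-\frac{\nabla\psi(x)\tilde F(x,\psi(x)e)}{\psi(x)}\,e.$$
This is (2.1) with measured state $e$, unmeasured state $W$, control $u-k(y)$ and disturbance $(\theta,d)$. Apply Theorem 1 with a residual $\varepsilon'>0$ and a smooth weight. The resulting controller consists of (4.6) and
$$u=k(y)-\rho^2e,\qquad\dot z=\exp(-z)\rho^2\sigma(|e|),\qquad\rho=1+\exp(z).$$

Enlarge $a$ so that $|\Pi(x)|+|w|\le a(|W|)$ and $|W|+|e|\le a(|(y,w,\nu)|)$. Then (2.7) for $W$, together with $a(s_1+s_2+s_3)\le\sum_ja(3s_j)$, gives (2.13) with residual $a(3\varepsilon')$.

Let $\theta,d$ be bounded. By (2.8), $\limsup|e|\le\varepsilon'$. Hence $\limsup|x|\le\gamma_x(\varepsilon')$, where $\gamma_x$ is the ISS gain of the $x$-system, and so $\limsup|y|\le a(\gamma_x(\varepsilon')+\varepsilon')$. Both residuals are at most $\varepsilon$ when $\varepsilon'$ is small. The remaining estimates follow from (2.7), (2.9) and (2.10) by the change of coordinates. ◁

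**Proof of Theorem 4:** Clearly (ii) implies (iii).

*(iii) implies (i).* Fix a smooth function $\vartheta$ with compact support in $(0,1)$ and $\max|\vartheta|=1$. For $R,\tau>0$ put $\vartheta_\tau(t)=R\vartheta(t/\tau)$, and define
$$d=\vartheta_\tau^{(r)},\qquad\bar x=x-\sum_{j=0}^{r-1}A^jB\,\vartheta_\tau^{(r-1-j)}.$$
Direct calculation gives
$$\dot{\bar x}=A\bar x+Bu+A^rB\vartheta_\tau,\qquad Y=C\bar x+CA^{r-1}B\vartheta_\tau.$$
No derivative of $\vartheta_\tau$ appears here. For fixed $R$, the velocity of $(\bar x,z)$ is therefore bounded, uniformly in $\tau$, on the unit ball around the initial state. For small $\tau$, the solution exists on $[0,\tau]$ and $(\bar x,z)$ stays in that ball.

Suppose that (i) fails, and let $j<r$ be the least index with $HA^jB\ne0$. If $j=r-1$, then $\max_{[0,\tau]}|H(x-\bar x)|=R|HA^{r-1}B|$. If $j<r-1$, this maximum tends to infinity as $\tau\to0$. Since $R$ is arbitrary, (iii) fails in both cases.

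*(i) implies (ii).* We proceed in three steps.

*Step 1: Normal form.* Let $c$ be a multiple of a row of $C$ with $cA^{r-1}B=1$. The normal form for the output $cx$ (see [4]) provides linear coordinates $(v_1,\dots,v_r,w)$, with $v_1=cx$, in which
$$\dot v_j=v_{j+1}\quad(j<r),\qquad\dot v_r=u+d+\sum_{j=1}^rc_jv_j+\ell w,\qquad\dot w=Qw+Pv_1.$$
The vectors $B,\dots,A^{r-1}B$ span $\{w=0\}$, and $B,\dots,A^{r-2}B$ span $\{w=0,\ v_1=0\}$. Hence $Cx=C_1v_1+C_2w$ and, by (i), $Hx=H_2w$ for suitable matrices. In particular, $v_1$ and $C_2w$ are measured.

The pair $(Q,P)$ is stabilizable, because each of its uncontrollable modes is one of $(A,B)$. The pair $(Q,C_2)$ is detectable. Indeed, if $Qw=\lambda w$ and $C_2w=0$, then the state $(0,w)$ and the input $-\ell w$ form a null vector of the matrix in the minimum-phase condition.

*Step 2: Observer.* Choose $F,L$ such that $Q+PF$ and $Q-LC_2$ are Hurwitz. Let the controller compute
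$$\dot{\hat w}=Q\hat w+Pv_1+L(C_2w-C_2\hat w),\qquad y_1=v_1-F\hat w.$$
With $\tilde w=w-\hat w$, the state $W=(w,\tilde w)$ obeys the Hurwitz system
$$\dot w=(Q+PF)w-PF\tilde w+Py_1,\qquad\dot{\tilde w}=(Q-LC_2)\tilde w.\tag{4.7}$$

For $j<r$, the derivative $y_1^{(j)}$ equals $v_{j+1}$ plus a linear function of $(W,v_1,\dots,v_j)$. Thus $(y_1,\dots,y_1^{(r-1)},W)$ are coordinates for $(x,\hat w)$. Writing $\partial=d/dt$, we have
$$a(\partial)y_1=u+d+\bar\ell W$$
for a monic polynomial $a$ of degree $r$ and a row vector $\bar\ell$. If $r=1$, this equation and (4.7) already have the form (2.1), (2.2).

*Step 3: Filter.* If $r\ge2$, add the controller states $\dot y_i=-y_i+y_{i+1}$ for $i=2,\dots,r$, where $y_{r+1}=u$. Expand
$$a(s)=(s+1)^{r-1}(s+a_0)-\sum_{j=1}^{r-1}b_j(s+1)^{r-1-j}.$$
Define $\xi_1=\dot y_1+a_0y_1-y_2$ and $\xi_{j+1}=(\partial+1)\xi_j-b_jy_1$ for $j=1,\dots,r-1$. Since $(\partial+1)^{r-1}y_2=u$, we get $\xi_r=a(\partial)y_1-u=d+\bar\ell W$.

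Replacing $\dot y_1,\dots,y_1^{(r-1)}$ by $\xi_1,\dots,\xi_{r-1}$ is a triangular change of coordinates. It gives
$$\dot y_1=-a_0y_1+\xi_1+y_2,\qquad\dot\xi_j=-\xi_j+\xi_{j+1}+b_jy_1\quad(j<r).$$
Together with the filter and (4.7), this is (2.1), (2.2) with $n=r$ and $\delta=d$. The unmeasured state $(W,\xi_1,\dots,\xi_{r-1})$ has Hurwitz linear dynamics, which are ISS.

For any $r\ge1$, apply Theorem 1 with a smooth weight that also satisfies (1.2) for $\chi(s)=s$. All solutions are then bounded when $d\in L^\infty$. By truncation of $d$, they exist on $\mathbb R_+$ when $d\in L^\infty_{loc}$.

The disturbance does not appear in (4.7). So (2.6) gives
$$|W(t)|\le M\exp(-\lambda t)|W(0)|+M\varepsilon_1(1+1/\lambda),$$
where $M,\lambda>0$ depend only on (4.7). Since $Hx=H_2w$ and $\varepsilon_1$ is arbitrary, (ii) follows. ◁

**Proof of Proposition 1:** (a) Let $\bar y(t)=Rt$ with $R>0$, and let $\bar z$ be the response of the controller to $\bar y$. Given $T>0$, put $d=R-\kappa(\bar y,\bar z)$ on $[0,T]$ and $d=0$ afterwards. Then $d\in L^\infty$, and $y=\bar y$ on $[0,T]$ by uniqueness.

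In the linear case, $T=1$ gives $w(1)=R\exp(-1)$, where $R$ is arbitrary.

In the cubic case take $R=1$. The response to $\bar y$ satisfies $w\ge0$, and $\dot w\ge w^3-w+1>0$ for $t\ge1$. It therefore escapes in finite time, and it suffices to take $T$ beyond that time.

(b) Assumptions (B1) and (B2) hold, with $k=0$. Suppose that some controller shields $w$. Fix an initial state with $y_2(0)=2$, so that $b(y_2(t))>0$ exactly for $t<t^*=\ln2$. Let $X^0$ be the closed-loop solution for $d=0$.

For $R>0$ and small $\tau>0$, put $d(t)=R/(\tau\,b(y_2(t)))$ on $[t^*-2\tau,t^*-\tau]$ and $d=0$ elsewhere. This disturbance is bounded. Its only effect on the closed-loop equations is to add $R/\tau$ to $\dot y_1$ on an interval of length $\tau$.

The undisturbed vector field is bounded on bounded sets. Hence, as $\tau\to0$, the closed-loop state at time $t^*$ converges to $X^0(t^*)$ with its $y_1$-component increased by $R$.

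After $t^*$ the control has no effect on (2.15), and
$$w(t^*+1)=\exp(-1)\big(w(t^*)+y_1(t^*)\big).$$
Since $R$ is arbitrary, this is unbounded over $d\in L^\infty$, a contradiction. ◁

## 5. Concluding Remarks

For the systems considered here, zero asymptotic gain to the unmeasured state can be strengthened to zero gain at all times. The budget bounds the excitation of that state before anything is known about the rest of the loop. The interconnection can then be analyzed as a cascade, so neither a small-gain condition nor nonlinear damping of the coupling is needed.

The results have limits. They assume an actuator without saturation, delay or sampling, and the control effort grows with the disturbance. In Theorem 5 the resulting bound on $|u|$ is of order $D^{3/2}$. The controller (2.4), (2.5) uses $n$ adaptive gains where [8] uses one. We have not proved an analogue of the conditional exact-regulation statements in [6–8]. Finally, an exact description of the nonlinear plants (2.12) that permit shielding remains open.
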